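\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Recovery of Random Discrete Measures from Wigner D-Moments up to the Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A real measure with $M$ atoms on $SO(3)$ has $4M$ parameters and $n=\binom{2N+3}{3}$ \emph{Wigner D-moments} of degree at most $N$. We show that, for atoms in random position, the bound $M\le n/4$ is asymptotically attained in \emph{polynomial time}.

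Fix $\varepsilon>0$ and let $N$ be large. Take $M\le(1-\varepsilon)n/4$ independent Haar distributed atoms, with real weights that are fixed in advance and whose moduli agree up to polylogarithmic factors. Theorem \ref{thm:so3} states that, with high probability, the measure is recovered to any accuracy, and stably under inverse polynomial noise. No separation is assumed. Methods of Prony type stop at $(1+o(1))n/8$ atoms, and beyond $n/4$ no method succeeds for weights with a density. The same holds, with threshold $n/(d+1)$, on spheres, real projective spaces and tori of every fixed dimension $d\ge2$. The proof grows the solution out of a small hole in the support, by alternating Newton's method with analytic continuation.
\end{abstract}

\section{Introduction}
Distributions of rotations describe the grains of a polycrystal \cite{Bunge} and the alignments of rigid molecules \cite{Kovacs}. They are usually handled through their coefficients with respect to the \emph{Wigner D-functions}, of which only those up to some degree $N$ are available. In this paper we ask how many point masses can be recovered efficiently from these $n=\binom{2N+3}{3}$ numbers. A point mass has three coordinates and a weight, so one cannot expect more than $n/4$.

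Three lines of work bear on this question. The first uses \emph{total variation} minimization. Following Cand\`es and Fernandez-Granda \cite{CFG} on the torus and Bendory, Dekel and Feuer \cite{BDF} on the sphere, Filbir and Schr\"oder \cite{FS} proved exact recovery on $SO(3)$ at separation $36/(N+1)$. They expected this condition not to be optimal, and they left the tractable computation of the solution open. For large $N$ the condition admits fewer than $n/400$ atoms. Moreover, no separation of order $1/N$ holds for a typical set of $cn$ random points.

The second line is algebraic. Prony's method \cite{KPRO}, MUSIC \cite{Schmidt} and the catalecticant method \cite{IK,GKT} need a moment matrix whose rank is the number of atoms. On a space of dimension $d$ this confines them to $(2^{-d}+o(1))n$ atoms. Refinements gain in low degree or in many variables, see \cite{OO,LMR,KMW,SLK}. The general algorithms of \cite{BCMT,Nie} have no such rank restriction, but they solve polynomial systems in a growing number of unknowns. For fixed $d\ge2$ and $N\to\infty$, we know of no published polynomial time guarantee beyond the fraction $2^{-d}$.

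The third line concerns uniqueness alone. On projective space and in high degree, a generic measure with fewer than $n/(d+1)$ atoms is determined by its moments. This is due to Chiantini, Ottaviani and Vannieuwenhoven \cite{COV} and rests on the theorem of Alexander and Hirschowitz \cite{AH}. It gives neither an efficient algorithm nor a bound on the effect of noise.

We close the gap between $2^{-d}$ and $1/(d+1)$ for independent random atoms with weights of comparable size. For fixed $d$ and $\varepsilon$, up to $(1-\varepsilon)n/(d+1)$ uniformly distributed atoms are recovered with high probability, in polynomial time and under inverse polynomial noise. This doubles the range of Prony's method on $SO(3)$, and multiplies it by $2^d/(d+1)$ in dimension $d$.

The algorithm starts in a small ball that happens to contain no atom and enlarges the decoded region step by step. This resembles the decoding wave of spatially coupled compressed sensing \cite{KMSSZ,DJM}. There the seed is built into the measurements, whereas here the measurements are prescribed and a fluctuation of the signal supplies the seed. We also need a bound for Hermite interpolation at random nodes up to the critical density. It is a quantitative, asymptotic counterpart of \cite{AH}. For bounds on Lagrange interpolation at separated or clustered nodes, see \cite{KN,KNS}.

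Section \ref{sec:main} fixes the setting and states the results. Section \ref{sec:loc} provides localized polynomials and the properties of random supports that we use. The algorithm is constructed in Section \ref{sec:alg}, and Section \ref{sec:out} concludes. The interpolation bound and some technical proofs are in the appendices.

\section{Rotation Group and Recovery Threshold}\label{sec:main}

\subsection{Analysis on SO(3) and Related Spaces}
Unit quaternions identify $SO(3)$ with $\mathbb P^3=S^3/\{\pm1\}$. The span of the Wigner D-functions $D^l_{k,m}$ with $l\le N$ then consists of the forms of degree $2N$ in four variables. We treat three families of spaces $\X$ at once. Let $d\ge2$, and let $\Pi_N$ be the real space of
\begin{itemize}
\item forms of degree $2N$ in $d+1$ variables, if $\X=\mathbb P^d=S^d/\{\pm1\}$;
\item restrictions of polynomials of degree at most $N$, if $\X=S^d$;
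\item trigonometric polynomials of degree at most $N$ in each variable, if $\X=\mathbb T^d=(S^1)^d$.
\end{itemize}
We write $n=\dim\Pi_N$ and denote the uniform probability measure by $\lambda$. The \emph{moment vector} of a measure $\mu$ consists of its integrals against the standard real orthonormal basis of $\Pi_N\subset L^2(\lambda)$. Its Euclidean length is denoted by $\|\mu\|_N$. On $SO(3)$,
\[
\|\mu\|_N^2=\sum_{l\le N}(2l+1)\sum_{k,m}|\langle\mu,D^l_{k,m}\rangle|^2 .
\]
The \emph{jet} of a function at a point is the pair of its value and its gradient. We use three elementary facts.
\begin{itemize}
\item[(F1)] $1\in\Pi_N$ and $\Pi_N\Pi_{N'}\subset\Pi_{N+N'}$. Also $\|p\|_{C^2}\le N^C\|p\|_2$ for $p\in\Pi_N$ and $N\ge2$.
\item[(F2)] For $x\in\X$ and a unit tangent vector $v$ at $x$, there are uniformly bounded $s_x,\ell_{x,v}\in\Pi_1$ such that $s_x$ is comparable to $\dist(x,\cdot)^2$, $\ell_{x,v}(x)=0$ and $\partial_v\ell_{x,v}(x)=1$.
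\item[(F3)] $\lambda$ is an average of uniform measures on closed geodesics of length $\pi$ or $2\pi$, along which each $p\in\Pi_N$ is a trigonometric polynomial of degree at most $2N$.
\end{itemize}
In (F2) take $1-(x\cdot y)^2$ and $(x\cdot y)(v\cdot y)$ on $\mathbb P^d$, and $1-x\cdot y$ and $v\cdot y$ on $S^d$. On $\mathbb T^d$ take $\sum_k(1-\cos(y_k-x_k))$ and $\sum_kv_k\sin(y_k-x_k)$. In (F3) take great circles or coordinate circles.

\subsection{Recovery from Wigner D-Moments}
The unknown measure is
\[
\mu=\sum_{i=1}^Mc_i\delta_{x_i},\qquad c_i\in\R,\qquad X=\{x_1,\dots,x_M\}.
\]
\emph{Data of accuracy $\eta$} means any rational vector within Euclidean distance $\eta$ of its moment vector. The algorithm receives $N$, $\eta$ and the data, but not $M$. It \emph{recovers $\mu$ with error $\eta'$} if it returns exactly $M$ atoms whose positions and weights, after relabelling, are within $\eta'$ of the true ones.

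\begin{theorem}\label{thm:so3}
For $\varepsilon\in(0,1)$ and $A\ge1$ there are constants $C,N_0$ and a deterministic algorithm with the following property. Let $N\ge N_0$,
\[
M\le\frac{1-\varepsilon}{4}\binom{2N+3}{3},
\]
and fix weights with $(\log N)^{-A}\le|c_i|\le1$. Let $x_1,\dots,x_M\in SO(3)$ be independent and Haar distributed. Then, with probability at least $1-N^{-A}$, for all $0<\eta\le N^{-2C}$ and all data of accuracy $\eta$, the algorithm recovers $\mu$ with error $N^C\eta$. Its running time is polynomial in $N$ and $\log(1/\eta)$.
\end{theorem}

We prove a more general statement. Call the weights \emph{admissible} if $N^{-A}\le|c_i|\le1$ for all $i$ and at most $M(\log N)^{-d-2}$ of them have modulus below $(\log N)^{-A}$. For example, independent standard Gaussian weights, divided by their largest modulus, are admissible with probability $1-o(1)$ when $A\ge d+3$ and $M\le n$.

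\begin{theorem}\label{thm:main}
Fix $\X\in\{\mathbb P^d,S^d,\mathbb T^d\}$ with $d\ge2$, $\varepsilon\in(0,1)$ and $A\ge1$. The conclusion of Theorem \ref{thm:so3} holds for all fixed admissible weights, if the $x_i$ are independent with a common density $w\le A$ with respect to $\lambda$ and
\[
M\,\|w\|_\infty\le(1-\varepsilon)\,\frac{n}{d+1}.
\]
The constants and the algorithm depend only on $\X$, $\varepsilon$ and $A$.
\end{theorem}

On $\mathbb P^d$ the moments encode the symmetric tensor $\sum_ic_ix_i^{\otimes2N}$. Theorem \ref{thm:main} thus decomposes such random tensors, in a fixed number of variables, up to $1-\varepsilon$ times the generic rank. Noise is measured in $\|\cdot\|_N$. The usual dimension count shows that the threshold is sharp.

\begin{proposition}
If $M>n/(d+1)$ and the positions and weights have a joint density, then every measurable rule recovers $\mu$ from its exact moments with probability zero.
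\end{proposition}
\begin{proof}
The moment map $(\X\times\R)^M\to\R^n$ is real analytic. Outside a closed null set it has constant rank less than $(d+1)M$, so it is locally a projection with fibres of positive dimension. The rule succeeds on at most $M!$ points of each fibre. Fubini's theorem finishes the proof.
\end{proof}

The proof of Theorem \ref{thm:main} runs as follows, with lengths in units of $1/N$. Suppose that the atoms in a ball of radius $R$ are known approximately. Newton's method improves an atom at depth $h$ inside the ball to accuracy $\e^{-\kappa h}$. This is where we need the density to be below the parameter count. After these estimates are subtracted, the remainder decays exponentially towards the centre. Near a boundary point, its windowed Fourier transform is therefore controlled in a strip around the normal frequency axis, and it can be continued far beyond the measured band. On the enlarged band a moment matrix is large enough to locate the atoms in the next shell.

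\section{Localized Polynomials and Regular Scales}\label{sec:loc}
From now on $N$ is large. Let $\Omega$ be the closed unit ball of $\R^d$ for $\mathbb P^d$ and $S^d$, and let $\Omega=[-1,1]^d$ for $\mathbb T^d$. Fix $r\in(\frac12,1)$ with $r^d>1-\varepsilon/2$ and put $m=\lfloor(1-r)N/20\rfloor$.

For $z\in\X$ we define a chart $u_z$ and a cutoff $\chi_z$. In orthonormal coordinates $x=(x_0,x')$ with $z=(1,0)$, set
\begin{align*}
u_z(x)&=Nx',&\chi_z(x)&=\max(x_0,0)^{2m}&&\text{on }S^d,\\
u_z(x)&=2N\sgn(x_0)\,x',&\chi_z(x)&=x_0^{2m}&&\text{on }\mathbb P^d.
\end{align*}
On $\mathbb T^d$ use the first line in each factor and multiply the cutoffs. The chart is injective on $\{\chi_z>0\}$. Where in addition $|u_z|=O(\log N)$, we have $\chi_z=1+o(1)$, the chart is a similarity up to a factor $1+o(1)$, and
\begin{equation}\label{eq:nyq}
n\lambda\quad\text{is mapped to}\quad\big((2\pi)^{-d}|\Omega|+o(1)\big)\dx u .
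\end{equation}
For spheres and projective spaces this follows from $|\Omega|\,|S^d|=2(2\pi)^d/d!$. We write $B_s$ for the open ball of radius $s$ about $0\in\R^d$, and
\[
\nu_z=\sum_{\chi_z(x_i)>0}c_i\,\chi_z(x_i)\,\delta_{u_z(x_i)} .
\]
The moments give access to Gaussian wave packets in each chart. The next lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:packet}
There are $\kappa\in(0,\frac1{12}]$ and $c,C>0$, depending only on $d$ and $r$, with the following property. For
\[
G(u)=\exp\big(i\xi\cdot u-|u-u_0|^2/T\big),\qquad\xi\in r\Omega,\quad u_0\in\R^d,\quad T\ge1,
\]
there is an explicit $q\in\Pi_{N-2}+i\Pi_{N-2}$ with $\|q\|_\infty\le2$ and
\[
|q-\chi_z\,G(u_z)|\le C\e^{-12\kappa T}\chi_z\,(1+|u_z-u_0|)^{-d-2}+\e^{-cN}\quad\text{on }\X .
\]
\end{lemma}

For a convex body $K\subset\R^d$, let $\mathcal T_L(K)$ be the space of sums $P(u)=\sum_\xi b_\xi\e^{i\xi\cdot u}$ over $\xi\in K\cap\frac{2\pi}L\Z^d$, with norm $\|P\|=\sum|b_\xi|$. A finite set $U$ is \emph{$(K,L,\Gamma)$-interpolating} if, for each $u\in U$ and each unit vector in $\C^{d+1}$, some $P\in\mathcal T_L(K)$ with $\|P\|\le\Gamma$ has this vector as its jet at $u$ and has zero jets on $U\setminus\{u\}$. The property passes to subsets. The following theorem is proved in Appendix \ref{app:herm}.

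\begin{theorem}\label{thm:herm}
Let $d\ge2$, let $K$ be a convex body with $0$ in its interior, and let $\theta>0$ and $(d+1)\rho<(2\pi)^{-d}|K|$. There is $c>0$ such that, for large $L$, a Poisson process of intensity $\rho$ on $[-L/2,L/2]^d$ is $(K,L,\e^{\theta L})$-interpolating with probability at least $1-\e^{-cL}$.
\end{theorem}

We now fix the remaining constants. Choose $\omega_0\ge1$ so that, for unit vectors $v$, the bodies
\[
Z_v=\{\xi+\omega v:\ |\xi|\le\tfrac1{10},\ |\omega|\le\omega_0\}
\]
have volume at least $2^d$. Put
\[
s_0=\tanh(2\pi\omega_0/\kappa)\in(\tfrac12,1),\qquad\alpha=\frac\kappa{22}\log\frac1{s_0},\qquad\beta=\frac{\kappa\alpha}2 ,
\]
and let $\mathcal V$ be a finite $\alpha$-dense set of unit vectors. Next choose $\theta>0$ sufficiently small. Finally let $R_1=C_1\log N$, with $C_1$ sufficiently large in terms of $\theta$ and $A$. In particular $\e^{\theta R_1}\ge2N^A$.

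The \emph{scales} are the numbers $R_1(1+\alpha)^{-j}$, $j=0,1,\dots$, that exceed $(\log N)^{1/(2d)}$. The smallest one is $R_0$. At scale $R$ we put $\Gamma=\e^{\theta R}$ and write
\[
a\lesssim b\quad\text{if}\quad a\le\Gamma^Cb\ \text{ with $C$ independent of $\theta$, $R$ and $N$.}
\]
Since $R_0\to\infty$, constants and powers of $R$ are $\lesssim1$. Only finitely many exponents $C$ occur, and $\theta$ is chosen so that $C\theta<\beta/100$ for all of them. Let $\mathcal Z\subset\X$ be a $(1/N)$-dense set of $O(N^d)$ points.

\begin{definition}
A point $z\in\mathcal Z$ is \emph{regular at scale $R$} if
\begin{itemize}
\item[(R1)] for all $s\ge R$, the ball $B_s$ contains at most $s^{d+1}$ atoms of $\nu_z$;
\item[(R2)] the atoms in $B_{4R}$ are $(K,12R,\Gamma)$-interpolating for $K=r\Omega$ and for all $K=Z_v$, $v\in\mathcal V$;
\item[(R3)] their weights have modulus at least $1/\Gamma$.
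\end{itemize}
It is a \emph{seed} if it is regular at every scale and $\nu_z$ has no atom in $B_{R_0}$.
\end{definition}

\begin{lemma}\label{lem:seed}
With probability at least $1-\frac12N^{-A}$, all points of $\mathcal Z$ are regular at scale $R_1$ and one of them is a seed.
\end{lemma}
\begin{proof}
Let $\mathcal P$ be a Poisson process of intensity $(1-\frac34\varepsilon)\frac n{d+1}\lambda$. Thinning it by $w/\|w\|_\infty$ gives independent points of density $w$. Their number is Poisson, with mean at least $\max(cN^d,(1+\varepsilon/4)M)$. Hence we can couple so that $X\subset\mathcal P$, except with probability $\e^{-cN^d}$.

By \eqref{eq:nyq}, the intensity of $\mathcal P$ on the cube of side $12R_1$ in any chart is at most $\rho=(1-\varepsilon/2)(2\pi)^{-d}|\Omega|/(d+1)$. By Theorem \ref{thm:herm}, applied with $\theta/12$, the process $\mathcal P$ violates (R2) at a given point and scale with probability at most $C\e^{-cR}$. For $s\le n^{1/(d+1)}=o(N)$, the number of its points in $B_s$ is Poisson with mean $O(s^d)$, and for larger $s$ condition (R1) holds because $M\le n$. So (R1) has the same failure bound. At scale $R_1$, (R3) always holds. A union bound over $\mathcal Z$ gives the first assertion, with failure probability at most $\frac14N^{-A}$.

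Call an atom light if $|c_i|<(\log N)^{-A}$. Condition on the positions of the light atoms, and couple the other atoms with a fresh copy of $\mathcal P$. There are at least $c(N/\log N)^d$ points of $\mathcal Z$ whose chart cubes of side $12R_1$ are disjoint in $\X$. By admissibility, at least half of these cubes contain no light atom.

For each of those cubes, consider the event that $\mathcal P$ avoids $B_{R_0}$, satisfies (R2) at every scale, and has at most $s^{d+1}$ points in $B_s$ for $R_0\le s\le R_1$. Conditioning on the first requirement amounts to deleting points, which preserves the other two. The event therefore has probability at least $\frac12\exp(-CR_0^d)\ge\exp(-C'\sqrt{\log N})$. These events are independent, so one of them occurs except with probability $\e^{-N}$. Its centre is a seed, because (R1) for $s\ge R_1$ is part of the first assertion and $(\log N)^{-A}\ge2\e^{-\theta R_0}$.
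\end{proof}

\section{Construction of the Algorithm}\label{sec:alg}

\subsection{Growth of the Decoded Region}
Let $z$ be regular at scale $R$, write $\nu=\nu_z$ and $L=12R$, and assume that the data have accuracy $\e^{-R_1}$. Pairing the data with the polynomial of Lemma \ref{lem:packet} and using (R1), we can compute
\begin{equation}\label{eq:meas}
\int\e^{i\xi\cdot u-|u-u_0|^2/T}\dx\nu(u)\quad\text{with error}\lesssim\e^{-12\kappa T}
\end{equation}
for $\xi\in r\Omega$, $|u_0|\le2R$ and $1\le T\le R$.

A \emph{$\delta$-list for $B_s$} is a finite set of points that represent distinct atoms of $\nu$, each to within $\delta$, such that every atom in $B_s$ is represented. We discard points outside $B_{s+1}$. By (R2), the atoms in $B_{4R}$ are at least $1/(\sqrt d\,\Gamma)$ apart. At the accuracies used below, duplicates can therefore be recognized and removed. Let $h(u)=\max(R-|u|,0)$ denote the depth of $u$.

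\begin{lemma}\label{lem:newton}
From an $\e^{-\beta R}$-list for $B_R$ one can compute an $\e^{-2\beta R}$-list for $B_{(1-\alpha)R}$ and a finitely supported measure $\tilde\nu$ with the following property. If $|u_0|=R$ and
\[
|f(u)|+|\nabla f(u)|\le\e^{\kappa h(u)}(1+|u-u_0|)\,\e^{-|u-u_0|^2/(2R)}\qquad(u\in\R^d),
\]
then $|\int f\dx(\nu-\tilde\nu)|\lesssim\e^{\beta R}$.
\end{lemma}
\begin{proof}
Put
\[
\delta_j=\exp\big(-\beta R(3/2)^j\big),\quad T_j=\frac{\log(1/\delta_j)}{6\kappa},\quad D_0=0,\quad D_{j+1}=D_j+2T_j .
\]
Summing the geometric series gives $D_{j+1}\le6T_j$, that is,
\begin{equation}\label{eq:graded}
\delta_j\le\e^{-\kappa D_{j+1}} .
\end{equation}
We construct $\delta_j$-lists $Y_j$ for $B_{R-D_j}$ as long as $D_j<R$, starting with the given list.

Suppose that $Y_j$ is known and $D_{j+1}<R$. The interpolants from (R2) have second derivatives $\lesssim1$. Moving the nodes to $Y_j$ thus changes the matrix of their jets by $\lesssim\delta_j$, and jets on $Y_j$ can still be interpolated with norm $\lesssim1$. Let $y\in Y_j$ with $|y|\le R-D_{j+1}+1$. Compute $P_0,\dots,P_d\in\mathcal T_L(r\Omega)$ of norm $\lesssim1$ that have zero jets on $Y_j\setminus\{y\}$ and, at $y$, the jets of $1,(u-y)_1,\dots,(u-y)_d$. By \eqref{eq:meas} we obtain numbers $b_k$ that approximate
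\[
\int P_k(u)\,\e^{-|u-y|^2/T_j}\dx\nu(u)
\]
with error $\lesssim\delta_j^2$.

Atoms not represented in $Y_j$ satisfy $|u-y|\ge T_j$, so the Gaussian is at most $\e^{-|u-y|}$ there. By (R1) they contribute $\lesssim\e^{-T_j}\le\delta_j^2$. For the represented atoms we use Taylor's formula at the points of $Y_j$. If $y$ represents the atom $u^*$ with weight $c^*$, this gives
\[
|b_0-c^*|\lesssim\delta_j^2,\qquad|b_k-c^*(u^*-y)_k|\lesssim\delta_j^2\quad(1\le k\le d).
\]
Replace the $b_k$ by their real parts. By (R3), $b_0$ and $y+(b_1,\dots,b_d)/b_0$ are within $\delta_{j+1}$ of $c^*$ and $u^*$. The new points form $Y_{j+1}$.

For the last $j$ with $D_j<\alpha R$, \eqref{eq:graded} gives $\delta_j\le\e^{-2\beta R}$, so $Y_j$ provides the required list. Let $\tilde\nu$ consist of the last estimates of all atoms that were updated at least once. An atom of depth $h>D_1$ satisfies $D_j<h\le D_{j+1}$ for some $j\ge1$. Its position and weight have error at most $\delta_j\le\e^{-\kappa h}$, so it contributes $\lesssim1$ to $\int f\dx(\nu-\tilde\nu)$. All other atoms have $\e^{\kappa h}\le\e^{\kappa D_1}\le\e^{\beta R}$. We bound them and their estimates separately and sum by (R1).
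\end{proof}

The next lemma leaves the measured band. Fix $v\in\mathcal V$ and put
\[
u_0=Rv,\qquad\tau=\e^{-\alpha R},\qquad W(u)=\exp\Big(-\frac\kappa2\,v\cdot(u-u_0)-\frac{|u-u_0|^2}R\Big).
\]

\begin{lemma}\label{lem:cont}
Given $\tilde\nu$, one can compute $\int\e^{i\xi\cdot u}W(u)\dx\nu(u)$ with error $\lesssim\tau^{21}$ for every $\xi\in4Z_v$.
\end{lemma}
\begin{proof}
Write $\xi=\xi_0+\omega v$ with $|\xi_0|\le\frac25$ and $|\omega|\le4\omega_0$. For $0<\operatorname{Im}\zeta<\kappa$ define
\[
G_\zeta(u)=\exp\Big(i(\xi_0+\zeta v)\cdot(u-u_0)-\frac{|u-u_0|^2}R\Big),\qquad E(\zeta)=\frac1{\zeta+i}\int G_\zeta\dx(\nu-\tilde\nu).
\]
Since $\tilde\nu$ is known, it suffices to compute $E(\omega+i\kappa/2)$. We have
\[
v\cdot(u_0-u)=\frac{R^2-|u|^2+|u-u_0|^2}{2R}\le h(u)+\frac{|u-u_0|^2}{2R},
\]
and hence $|G_\zeta(u)|\le\e^{\kappa h(u)-|u-u_0|^2/(2R)}$. The factor $1/(\zeta+i)$ compensates for the growth of $\nabla G_\zeta$ in $\zeta$. Lemma \ref{lem:newton} therefore gives $|E|\lesssim\e^{\beta R}$ on the whole strip.

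The function
\[
\psi(s)=\frac{i\kappa}2+\frac\kappa\pi\log\frac{1+s}{1-s}
\]
maps the unit disc onto the strip, and $\omega+i\kappa/2=\psi(s^*)$ with $|s^*|\le s_0$. If $|s|=\frac12$, then $\zeta=\psi(s)$ has $|\operatorname{Re}\zeta|\le\frac1{10}$. Completing the square shows that $G_\zeta$ is then a packet as in \eqref{eq:meas}, multiplied by a constant of modulus at most $\e^{\kappa^2R/4}$. This packet has $T=R$, centre $u_0-\frac12R(\operatorname{Im}\zeta)v$ and a frequency of length at most $\frac12$. So $E\circ\psi$ can be computed on $|s|=\frac12$ with error $\lesssim\e^{-6\kappa R}$.

Let $k=\lceil\kappa R\rceil$. Interpolate $E\circ\psi$ at the points $\frac12\e^{2\pi ij/k}$ by a polynomial of degree less than $k$, and evaluate it at $s^*$. The Lagrange polynomials are $\frac1k\sum_{l<k}(2s\e^{-2\pi ij/k})^l$. Errors in the values are thus amplified by at most $2^k$, and they contribute $\lesssim\e^{-\kappa R}\le\tau^{22}$.

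The interpolation reproduces $s^l$ for $l<k$. It maps $s^{ak+l}$ to $2^{-ak}s^l$, which has modulus at most $s_0^{ak+l}$ at $s^*$. By Cauchy's estimates for the Taylor coefficients, the interpolation error is at most
\[
\frac{2s_0^k}{1-s_0}\sup|E|\lesssim\e^{-22\alpha R+\beta R}\le\tau^{21}.\qedhere
\]
\end{proof}

Continuation by conformal mapping is a classical device, and its conditioning is discussed in \cite{Tref}. We now apply a regularized form of MUSIC \cite{Schmidt} to the continued data.

\begin{lemma}\label{lem:music}
Given $\tilde\nu$, one can compute a finite set of points, each within $2\tau^3$ of an atom in $B_{4R}$, such that every atom $u^*$ with $|u^*-u_0|\le2\alpha R$ is within $\tau^3$ of one of them.
\end{lemma}
\begin{proof}
Let $u_1,u_2,\dots$ be the atoms in $B_{4R}$ and $c_1^*,c_2^*,\dots$ their weights. Let $a(u)=(\e^{i\xi\cdot u})_\xi$, where $\xi$ runs through $2Z_v\cap\frac{2\pi}L\Z^d$. Outside $B_{4R}$ we have $W(u)\le\e^{-2|u-u_0|}$, so the atoms there have total $W$-mass $\lesssim\e^{-R}$. Lemma \ref{lem:cont} thus yields a matrix $H$ with
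\[
\|H-H_0\|\le\tau^{20},\qquad H_0=\sum_jc_j^*\,W(u_j)\,a(u_j)a(u_j)^* .
\]
Consider the trigonometric polynomial
\[
\varphi(u)=\min_b\big(|Hb-a(u)|^2+\tau^{20}|b|^2\big)=\tau^{20}\,a(u)^*(\tau^{20}I+HH^*)^{-1}a(u).
\]
If $|u_j-u_0|\le2\alpha R$, then $W(u_j)\ge\e^{-(\kappa+4\alpha)\alpha R}\ge\tau$. By (R2) for $Z_v$ and by (R3), there is $b$ with $H_0b=a(u_j)$ and $|b|\lesssim1/\tau$. Hence $\varphi(u_j)\le\tau^{17}$.

Conversely, let $|u|\le2R$ and $\varphi(u)\le3\tau^{16}$. The minimizer has $|b|\le2\tau^{-2}$, so $|H_0b-a(u)|\le4\tau^8$. Consequently there are numbers $g_j$ with
\[
\Big|P(u)-\sum_jg_jP(u_j)\Big|\le4\tau^8\|P\|\qquad\text{for all }P\in\mathcal T_L(2Z_v).
\]
Taking $P=1$ shows that $|g_j|\gtrsim1$ for some $j$. Now take for $P$ the product of the Lagrange interpolant for $u_j$ from (R2) and
\begin{equation}\label{eq:sigma}
\sigma_u(y)=\sum_{k=1}^d\Big(1-\cos\frac{2\pi(y-u)_k}L\Big).
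\end{equation}
This gives $\sigma_u(u_j)\lesssim\tau^8$. Since $|u-u_j|\le L/2$, we get $|u-u_j|\lesssim\tau^4$, and so $|u-u_j|\le\tau^3$.

Use a Taylor expansion to find a rational algebraic polynomial $\tilde\varphi$ of degree $O(R)$ that is within $\tau^{16}$ of $\varphi$ for $|u|\le2R$. The set $S=\{|u|\le2R:\tilde\varphi(u)\le2\tau^{16}\}$ contains the atoms sought and lies within $\tau^3$ of the atoms. Subdivide $[-2R,2R]^d$ dyadically, keeping only the cubes that meet $S$, until their diameter is at most $\tau^3$. At every level $O(R^{d+1})$ cubes are kept. The centres of the final cubes form the required set.
\end{proof}

\begin{corollary}\label{cor:grow}
Put $\delta=\e^{-\beta R_1}$. From $z\in\mathcal Z$ and data of accuracy $\e^{-R_1}$, one can compute a finite set $Y(z)\subset\X$ with the following property. If $z$ is a seed and all points of $\mathcal Z$ are regular at scale $R_1$, then $Y(z)$ is obtained from $X$ by moving each point by at most $\delta$.
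\end{corollary}
\begin{proof}
Every $u$ with $\big||u|-R\big|\le\alpha R$ is within $2\alpha R$ of $Rv$ for some $v\in\mathcal V$. Lemmas \ref{lem:newton} and \ref{lem:music} therefore turn an $\e^{-\beta R}$-list for $B_R$ into an $\e^{-2\beta R}$-list for $B_{(1+\alpha)R}$. This is a valid input at the next scale. At a seed, the empty set is a list for $B_{R_0}$. Passing through all scales, we reach a $\delta^2$-list for $B_{(1+\alpha)R_1}$.

This list gives a $\delta$-list for $B_{R_1}$ in the chart of every $z'\in\mathcal Z$ with $\dist(z,z')\le3/N$, where we repeat the step at scale $R_1$. Such moves connect $\mathcal Z$. We follow a spanning tree, merge the lists and remove duplicates.
\end{proof}

\subsection{Selection of the True Measure}
We do not know which points are seeds, so we try all of them. It remains to exclude that a wrong starting point leads to a different measure that also fits the data. From now on $R=R_1$, so that $N\lesssim1$. Put $\delta_*=\delta^{1/10}$.

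For a finite set $Y\subset\X$, consider the map that sends $p\in\Pi_{N-2}$ to its jets on $Y$. Let $I(Y)$ be the least norm of a right inverse of this map, with $I(Y)=\infty$ if there is none.

\begin{lemma}\label{lem:global}
Suppose that all points of $\mathcal Z$ are regular at scale $R_1$. There is $C_2$, independent of $\theta$, such that $I(Y)\le\Gamma^{C_2}$ for every $Y$ obtained from $X$ by moving each point by at most $\delta_*$. From such a set $Y$ and data of accuracy $\eta\le\e^{-5R_1}$, Newton's method recovers $\mu$ with error $\lesssim\eta$ in $O(\log\log(1/\eta))$ steps.
\end{lemma}
\begin{proof}
Given $x_i$ and a real unit jet, take $z\in\mathcal Z$ within $1/N$ of $x_i$. By (R2) there is $P\in\mathcal T_L(r\Omega)$ with $\|P\|\lesssim1$ such that
\[
F=\chi_z\,\operatorname{Re}P(u_z)\,\e^{-|u_z-u_z(x_i)|^2/R_1}
\]
has this jet at $x_i$ and jets of size $\lesssim\e^{-R_1}$ at the other points of $X$. Lemma \ref{lem:packet} gives $q\in\Pi_{N-2}$ with $\|q-F\|_\infty\lesssim\e^{-12\kappa R_1}$. Both functions have $C^2$ norm $\lesssim1$, so Landau's inequality along geodesics gives $\|\nabla(q-F)\|_\infty\lesssim\e^{-6\kappa R_1}$. The matrix of jets of these polynomials on $X$ is therefore within $o(1)$ of the identity in operator norm. This persists on $Y$, and so $I(Y)\lesssim1$.

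Suppose that $\dist(x_j,y_j)\le\delta'\le\delta_*$ for all $j$. Fit the functional $p\mapsto\sum_j\big(b_jp(y_j)+v_j\cdot\nabla p(y_j)\big)$ to the data by least squares. Taylor's formula and the bound on $I(Y)$ give
\[
|b_j-c_j|+|v_j-c_j\exp_{y_j}^{-1}x_j|\lesssim\delta'^2+\eta .
\]
The weights $b_j$ and the new points $\exp_{y_j}(v_j/b_j)$ have error $\lesssim\delta'^2+\eta$. Iterating proves the claim.
\end{proof}

\paragraph{The algorithm.} Let $\eta\le\e^{-5R_1}$.
\begin{enumerate}
\item Among the grids $\e^{-2R_1}(\Z+\frac j{n+1})$, $j=0,\dots,n$, choose one whose distance from every coordinate of the data is at least $\e^{-2R_1}/(3n+3)$. This is possible because each coordinate excludes at most one grid. Round the data down to this grid.
\item For each $z\in\mathcal Z$, compute $Y=Y(z)=\{y_j\}$ from the rounded data. Then run the Newton iteration of Lemma \ref{lem:global} with the original data, which gives a measure $\mu'=\sum_jc_j'\delta_{y_j'}$. Abandon the run if an operation is undefined or if it exceeds the time bound that is valid for seeds.
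\item Accept $\mu'$ if its moment vector is within $\e^{-4R_1}$ of the data and
\begin{equation}\label{eq:accept}
I(Y)\le2\Gamma^{C_2},\qquad\dist(y_j,y_j')\le2\delta,\qquad1/\Gamma\le|c_j'|\le2\quad\text{for all }j .
\end{equation}
Return an accepted measure with the fewest atoms.
\end{enumerate}

The purpose of Step 1 is that the noisy data and the exact moments are rounded to the same vector. All sets $Y(z)$ thus belong to a family $\mathcal Y(\mu)$, indexed by the grid and by $z$, that does not depend on the noise.

\begin{lemma}\label{lem:false}
With probability at least $1-\e^{-R_1}$, the following holds for all $\eta\le\e^{-5R_1}$ and all data of accuracy $\eta$. If a set $Y$ leads to acceptance, then every $x_i$ is within $\delta_*$ of $Y$.
\end{lemma}
\begin{proof}
Fix $i$ and all atoms except $x_i$. Let $x_i=x(t)$ run with unit speed through a geodesic as in (F3), and write $\mu_t$ for the resulting measure. Each moment of $\mu_t$ is a trigonometric polynomial in $t$ of degree at most $2N$ and of size $\lesssim1$. Its rounded value changes $\lesssim\e^{2R_1}$ times. Hence $\bigcup_t\mathcal Y(\mu_t)$ has $\lesssim\e^{2R_1}$ members.

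Fix a member $Y$. Call $t$ \emph{bad} if $\dist(x(t),Y)>\delta_*$ and some $\mu'$ satisfies \eqref{eq:accept} and $\|\mu_t-\mu'\|_N\le2\e^{-4R_1}$. Suppose that $t$ and $t+s$ are bad, with $|s|\le\delta$ and with measures $\mu'$ and $\mu''$. Put
\[
v_j=\exp_{y_j}^{-1}y_j''-\exp_{y_j}^{-1}y_j',\qquad\Delta=\max_j\big(|c_j''-c_j'|+|v_j|\big).
\]
We compare $\mu_{t+s}-\mu_t$ with $\mu''-\mu'$. For $p\in\Pi_N$, Taylor's formula gives
\begin{equation}\label{eq:lin}
\Big|c_is\,(p\circ x)'(t)-\sum_j\big((c_j''-c_j')p(y_j)+c_j'v_j\cdot\nabla p(y_j)\big)\Big|\lesssim\big(\delta\Delta+\delta|s|+\e^{-4R_1}\big)\|p\|_2 .
\end{equation}
First let $p$ run through interpolants of unit jets on $Y$. This yields $\Delta\lesssim|s|+\delta\Delta+\e^{-4R_1}$, and hence $\Delta\lesssim|s|+\e^{-4R_1}$.

Next let $q\in\Pi_{N-2}$ interpolate the jets of $1/s_{x(t)}$ on $Y$, with $\|q\|_2\lesssim\delta_*^{-4}$. In the notation of (F2), put
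\[
p=(1-s_{x(t)}\,q)\,\ell_{x(t),\dot x(t)}\in\Pi_N .
\]
Then $p$ has zero jets on $Y$, $(p\circ x)'(t)=1$ and $\|p\|_2\lesssim\delta_*^{-4}$. Now \eqref{eq:lin} gives $|s|\lesssim\delta^{-2/5}(\delta|s|+\e^{-4R_1})$, and therefore $|s|\lesssim\delta^{-2/5}\e^{-4R_1}$.

This bounds the diameter of the bad set in each interval of length $\delta$. Summing over these intervals and over $Y$, the bad parameters have total length $\lesssim\delta^{-7/5}\e^{-2R_1}$. By (F3), the bound $w\le A$ and a union bound over $i$, the failure probability is at most $\e^{-R_1}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:so3} and \ref{thm:main}]
The events of Lemmas \ref{lem:seed} and \ref{lem:false} hold together with probability at least $1-N^{-A}$. By Corollary \ref{cor:grow} and Lemma \ref{lem:global}, a seed produces an accepted measure with $M$ atoms. The returned measure therefore comes from a set $Y$ with $|Y|\le M$.

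By Lemma \ref{lem:false}, each $x_i$ is within $\delta_*$ of $Y$. Since $I(X)\lesssim1$, the $x_i$ are more than $2\delta_*$ apart. So $|Y|=M$, and $Y$ is obtained from $X$ by moving each point by at most $\delta_*$. By Lemma \ref{lem:global}, the output has error at most $\e^{R_1}\eta$. This is the assertion, with $N^{2C}=\e^{5R_1}$. The running time is checked in Appendix \ref{app:proofs}. Theorem \ref{thm:so3} is the case $\X=\mathbb P^3$, $w=1$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:out}
For independent uniformly distributed atoms with admissible weights, in fixed dimension, the number of atoms that can be recovered stably in polynomial time agrees to leading order with the parameter count. On $SO(3)$ it is $(\frac13+o(1))N^3$.

The result is asymptotic. The growth rate $\alpha$ is very small, so the exponents and $N_0$ are large, and we make no claim of practical efficiency. The proof does not cover worst-case supports, or weights that are spread evenly over a polynomial range on a logarithmic scale. It also says nothing about the number of random atoms that total variation minimization recovers. It would be interesting to determine that number and to compare it with $n/8$ and $n/4$.

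\appendix
\section{Trigonometric Hermite Interpolation at Random Nodes}\label{app:herm}
We prove Theorem \ref{thm:herm}, working on the torus $\R^d/L\Z^d$. Choose a dilate $K'=tK$ with $t<1$, and numbers $\rho<\rho_1<\rho_2$, such that $(d+1)\rho_2<(2\pi)^{-d}|K'|$. Put $k_j=\lceil\rho_jL^d\rceil$. The Poisson process has more than $k_1$ points with probability at most $\e^{-cL^d}$. It therefore suffices to treat a set $U$ of $k_1$ independent uniform points.

Let $V(u)$ be the matrix with $d+1$ columns and with rows $L^{-d}\e^{i\xi\cdot u}(1,i\xi)$, where $\xi\in K'\cap\frac{2\pi}L\Z^d$. Its norm is at most $1$ for large $L$. Let $D(U)\le1$ be the Gram determinant of the columns of all $V(u)$, $u\in U$. Let $Q_U$ be the orthogonal projection onto the complement of these columns, and put
\[
F_U(u)=\det\big(V(u)^*Q_UV(u)\big)\in[0,1].
\]
Then $D(U\cup\{u\})=D(U)F_U(u)$, and $F_U$ decreases as $U$ grows. The first lemma uses the tropical argument of Draisma \cite{Draisma}.

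\begin{lemma}\label{lem:det}
For $k_2$ independent uniform points, $\E[-\log D]\le CL^d\log L$.
\end{lemma}
\begin{proof}
Identify $\Z^d$ with $\Z^{d+1}/\Z\mathbf 1$, and measure lengths after projecting onto $\mathbf 1^\perp$. Let $\Lambda$ be the subgroup of classes whose coordinate sum is divisible by $d+1$. The affinely independent points $v_j=e_1+\dots+e_j$, $0\le j\le d$, represent its cosets. Hence the sets $S_l=l+\{v_0,\dots,v_d\}$, $l\in\Lambda$, partition $\Z^d$.

Fix $a\in\R^{d+1}$ with $1>a_1>\dots>a_{d+1}>0$. For a suitable real $t$, the vector $v_j$ is the unique nearest integer vector to $a+t\mathbf 1$. Each class in $v_j+\Lambda$ has a representative with coordinate sum $j$. It follows that $v_j$ is the unique nearest point to $a$ in its coset. Equivalently, each point of $S_l$ is strictly closer to $a+l$ than to any other point of $a+\Lambda$.

For large $L$, the body $\frac L{2\pi}K'$ contains $k_2$ of these sets, say $S_{l_1},\dots,S_{l_{k_2}}$. Consider the minor of $(V(u_1),\dots,V(u_{k_2}))$ with the corresponding rows. Up to a constant factor of modulus at least $L^{-Ck_2}$, it is an integer Laurent polynomial in the coordinates of $z_j=\e^{2\pi iu_j/L}$. Its Laplace expansion is
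\[
\sum_{(S'_j)}\pm\prod_j\det\big[(1,k)\big]_{k\in S'_j}\;z_j^{\sum_{k\in S'_j}k},
\]
where the sum runs over the ordered partitions of the rows into sets of size $d+1$. The quantity $\sum_j\sum_{k\in S'_j}|k-a-l_j|^2$ depends only on the exponent of the monomial, and it is minimal only for $S'_j=S_{l_j}$. That term is non-zero and cannot cancel.

A non-zero integer Laurent polynomial has Mahler measure at least one. This means that the mean of the logarithm of its modulus over the torus is non-negative. By the Cauchy--Binet formula, $D$ is at least the squared modulus of the minor, and the claim follows.
\end{proof}

Call a finite set $U$ \emph{good} if the mean of $-\log F_U$ over the torus is at most $C_0L^{1/2}$, where $C_0$ is a large constant. Subsets of good sets are good.

\begin{lemma}\label{lem:good}
A set of $k_1$ independent uniform points is good with probability at least $1-\e^{-cL}$.
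\end{lemma}
\begin{proof}
Let $U'$ consist of $k_2-k_1\ge cL^d$ further independent points, and put $\Phi(U)=\E_{U'}[-\log D(U\cup U')]$. Since $D(U\cup U')\le\prod_{u\in U'}F_U(u)$, the mean of $-\log F_U$ is at most $\Phi(U)/(k_2-k_1)$. By Lemma \ref{lem:det}, it suffices to bound the probability that $\Phi>\E\Phi+L^{d+1/2}$.

As a function of one angular coordinate $t$, the determinant $D$ is almost surely a non-zero trigonometric polynomial of degree $O(L)$. Factoring it shows that $\log D-\E_t\log D$ is a sum of $O(L)$ terms $\log|1-a\e^{it}|$ with $|a|\le1$. Each term has mean zero, and its moment generating function is at most $\e^{Cs^2}$ for $|s|\le\frac12$. H\"older's inequality gives
\[
\E_t\exp\big(-s(\log D-\E_t\log D)\big)\le\e^{Cs^2L^2},\qquad0\le s\le c/L .
\]
By Jensen's inequality, the same bound holds for each martingale difference of $\Phi$ when the $dk_1$ coordinates of $U$ are exposed one at a time. The probability in question is thus at most $\exp(-sL^{d+1/2}+Cs^2L^{d+2})$. Taking $s=cL^{-3/2}$ gives $\exp(-c'L^{d-1})$.
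\end{proof}

We use Cartan's estimate in the following form, see \cite[Lecture 11]{Levin}. If $g$ is holomorphic with $|g|\le\e^H$ on $|s|\le6$, and $|g(0)|\ge\e^{-H}$, then the set $\{s\in[0,1]:|g(s)|<\e^{-t}\}$ has length at most $C\e^{-ct/H}$. Put $\gamma=1/(2d+2)$ and $J=\lceil L^{1-\gamma/2}\rceil$.

\begin{lemma}\label{lem:cartan}
If $U$ is a fixed good set and $u$ is uniform, then $F_U(u)<\e^{-J}$ has probability at most $C\exp(-cL^{\gamma/2})$.
\end{lemma}
\begin{proof}
Divide the torus into $\lceil L^\gamma\rceil^d$ equal cubes, whose side is comparable to $L^{1-\gamma}$. Each cube contains a point where $-\log F_U\le CL^{1/2+d\gamma}=CL^{1-\gamma}$. The function $F_U$ is bounded by $1$ and its frequencies lie in a fixed bounded set, so $|F_U(u+iv)|\le\e^{C|v|}$. Apply Cartan's estimate with $H=CL^{1-\gamma}$ along the rays from the chosen point, and integrate over the cube in polar coordinates.
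\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:herm}]
Start with $U_0=U$. As long as some $u\in U_0$ has $F_{U_0\setminus\{u\}}(u)<\e^{-J}$, delete one such point. To estimate the probability of $J$ deletions, fix the ordered indices of the first $J$ deleted points. Expose all other points first, and then these $J$ points in reverse order. Each of them is independent of the set against which it is tested, and that set is good if $U$ is good. By Lemma \ref{lem:cartan}, the probability that $U$ is good and $J$ deletions occur is at most
\[
\big(Ck_1\exp(-cL^{\gamma/2})\big)^J\le\e^{-c'L}.
\]
In view of Lemma \ref{lem:good}, we may thus assume that $S=U\setminus U_0$ has fewer than $J$ points. For $u\in U_0$, the matrix $V(u)^*Q_{U_0\setminus\{u\}}V(u)$ has all its eigenvalues in $[\e^{-J},1]$. Hence $U_0$ is $(K',L,\e^J)$-interpolating.

It remains to put the deleted points back. For $u\in U$ let
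\[
\Theta(u)=\prod_{y\in U\setminus\{u\}}\max\big(1,\dist(u,y)^{-1}\big).
\]
Since $d\ge2$, we have $\E\,\Theta(u)\le(1+CL^{-d})^{k_1}\le C'$. Except with probability $\e^{-cL}$, all $\Theta(u)$ are therefore at most $\Theta=\e^{\theta L/20}$. The function $\sigma_y$ from \eqref{eq:sigma} has norm $2d$, has zero jet at $y$, and satisfies $\sigma_y(u)\ge c\dist(u,y)^2/L^2$.

Fix $u\in U$. We first find $P_0$ with $P_0(u)=1$, with zero jets on $U_0\setminus\{u\}$, and with $\|P_0\|\le\e^JL^C\Theta^4$. For $u\in U_0$ we already have it. For $u\in S$ take $P_0=1-\sigma_uP$, where $P\in\mathcal T_L(K')$ interpolates the jets of $1/\sigma_u$ on $U_0$. Then
\[
P_1=P_0\prod_{y\in S\setminus\{u\}}\frac{\sigma_y}{\sigma_y(u)}
\]
equals $1$ at $u$, has zero jets on $U\setminus\{u\}$, and satisfies $\|P_1\|\le L^{CJ}\Theta^6$. Multiplying it by $b_0+\sum_kb_k\sin(2\pi(\cdot-u)_k/L)$, with suitable $|b_k|\le CL\|P_1\|$, produces any unit jet at $u$. The product has norm at most $\e^{o(L)}\Theta^{12}\le\e^{\theta L}$. Its frequencies are within $O(J/L)=o(1)$ of $K'$, so they lie in $K$.
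\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:packet}}
Put $r_1=r+(1-r)/4$ and $r_2=r+(1-r)/2$. We first approximate $\chi_z\e^{i\xi\cdot u_z}$ for $\xi\in r_1\Omega$.

On the Bernstein ellipse with parameter $\e^a$, the function $\e^{ir_1N't}$ is bounded by $\e^{r_1N'\sinh a}$. Taking $a$ small shows that its Chebyshev series, truncated at degree $r_2N'$, has error at most $\e^{-cN'}$ on $[-1,1]$. The real part of the truncation is even and the imaginary part is odd. We use this with $t=\xi\cdot x'/r_1$, where $N'=N$ on $S^d$ and $N'=2N$ on $\mathbb P^d$.

Next, $1/|x_0|=\sum_ja_j(1-x_0^2)^j$ with decreasing coefficients $a_j=4^{-j}\binom{2j}j$. Therefore
\[
\Big|x_0^{2m}\sgn x_0-x_0^{2m+1}\sum_{j<m}a_j(1-x_0^2)^j\Big|\le\big(x_0^2(1-x_0^2)\big)^m\le4^{-m},
\]
and the approximant is odd, of degree less than $4m$.

On $S^d$ we have $\chi_z=\frac12x_0^{2m}(1+\sgn x_0)$. Multiplying the approximants gives degree at most $r_2N+4m\le N-2$. On $\mathbb T^d$ we take the product over the circles. On $\mathbb P^d$,
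\[
\chi_z\e^{i\xi\cdot u_z}=x_0^{2m}\cos(2N\xi\cdot x')+i\,x_0^{2m}\sgn(x_0)\sin(2N\xi\cdot x').
\]
Here the approximant is an even polynomial of degree at most $2N-4$, which agrees on the sphere with a form of degree $2N-4$. In all cases we obtain $q_\xi\in\Pi_{N-2}+i\Pi_{N-2}$, depending polynomially on $\xi$, with $\|q_\xi-\chi_z\e^{i\xi\cdot u_z}\|_\infty\le\e^{-cN}$.

Now let $\xi\in r\Omega$. With the probability density $g(\zeta)=(T/4\pi)^{d/2}\e^{-T|\zeta|^2/4}$,
\[
G(u)=\int g(\zeta)\,\e^{-i\zeta\cdot u_0}\,\e^{i(\xi+\zeta)\cdot u}\dx\zeta .
\]
Fix a tensor product $k$ of $C^{d+2}$ splines with values in $[0,1]$, equal to $1$ near $0$ and supported in $|\zeta|\le(1-r)/4$. Define
\[
q=\int g(\zeta)k(\zeta)\,\e^{-i\zeta\cdot u_0}\,q_{\xi+\zeta}\dx\zeta .
\]
Then $\|q\|_\infty\le2$. For a suitable $\kappa\in(0,\frac1{12}]$, all derivatives of $g(1-k)$ up to order $d+2$ have $L^1$ norm at most $C\e^{-12\kappa T}$. Integration by parts bounds the omitted part of $G(u)$ by $C\e^{-12\kappa T}(1+|u-u_0|)^{-d-2}$. \qed

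\subsection{The Running Time}
There are $O(N^d)$ starting points, and each run makes $O(N^d)$ growth steps. Since $R\le C_1\log N$, every accuracy and condition number required in a growth step from a seed lies between $N^{-O(1)}$ and $N^{O(1)}$.

A growth step uses linear algebra, elementary functions and two further operations. The first is the computation of $q$ in Lemma \ref{lem:packet}. As $q_\xi$ is polynomial in $\xi$, this reduces to polynomially many one-dimensional integrals of a spline times a polynomial times a complex Gaussian. Taylor expansion evaluates them to polynomially many digits in polynomial time. The second operation is to decide whether a cube meets the set $S$ in Lemma \ref{lem:music}. This is a system of polynomial inequalities in the fixed number $d$ of variables. Such a system can be decided in time polynomial in its degree and bit size \cite[Chapter 13]{BPR}.

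Each Newton step in Lemma \ref{lem:global} is a least squares problem of size $O(N^d)$. A number of digits polynomial in $N$ and $\log(1/\eta)$ makes all rounding errors smaller than the errors already allowed for. The growth steps use a precision that depends only on $N$, so $\mathcal Y(\mu)$ does not depend on $\eta$. Finally, the acceptance tests need only be decided up to constant factors, because a seed passes them with room to spare and the proof of Lemma \ref{lem:false} is insensitive to such factors.

\end{document}
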